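# On restricted ellipsoidal methods for systems of linear inequalities

Claude

*Autonomous unpublished manuscript*

Telgen interpreted the relaxation method as an ellipsoidal method that uses only hyperspheres, and proposed a class of ellipsoids between the two extremes. Suppose that each iteration supplies an arbitrary constraint violated by at least $\epsilon$, and that an enclosing set in $\mathbb R^n$ has to be shrunk from radius $r_0$ to inradius $\epsilon$. Hyperspheres achieve this in $(r_0/\epsilon)^2$ iterations, general ellipsoids in $O(n^2\log(r_0/\epsilon))$.

We show that in this model no algebraic class gives anything in between. For fixed $n\ge2$, a method whose ellipsoids satisfy even one fixed nontrivial polynomial equation needs $\Omega((r_0/\epsilon)^2)$ iterations in the worst case. In the same model, no semialgebraic family of compact convex sets with fewer than the $n(n+3)/2$ parameters of an ellipsoid gives a bound polynomial in $\log(r_0/\epsilon)$. For restrictions on shape alone and semi-axes of length $O(r_0)$, we also construct infeasible systems of $2n$ inequalities on which a simple selection rule forces exponentially many iterations.

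## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [12] and the ellipsoidal method of Khachian [7] follow the same pattern. Each maintains a set, cuts it with a violated constraint, and encloses the remainder in a new set of the same kind. Infeasibility is declared when the set has become small. Telgen [16] used this interpretation, with hyperspheres as the sets, to prove that the relaxation method is finite. He and Goffin [6] showed that it is not polynomially bounded.

A hypersphere is much cheaper to store and update than an ellipsoid, so it is natural to look for a compromise. At the end of his paper Telgen proposed non-tilted ellipsoids, whose matrix is diagonal. One may equally think of sparse matrices, Kronecker products, or diagonal matrices with a correction of low rank. Such classes can work for special cuts: Kunstner et al. [9] obtain a geometric decrease in volume with centered non-tilted ellipsoids and suitable cuts with nonnegative normals. One may also leave ellipsoids altogether. The simplices of Yamnitsky and Levin [17] give a polynomial method, but they have more parameters.

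The closest general lower bounds known to us concern the memory of algorithms that consult an oracle. They began with Marsden et al. [10]; see Menart, Nikolov and Shamir [11] for recent progress. For feasibility problems in large dimension and at moderate accuracy, Blanchard [3] showed that nearly linear memory forces essentially $\epsilon^{-2}$ queries. At high accuracy Yu and Blanchard [18] proved that $n^{1+\delta}\log(1/\epsilon)$ bits force $(n\log(1/\epsilon))^{\tilde\Omega(n^{(1-\delta)/8})}$ queries. These results apply to all algorithms, and in that respect they are more general than ours. But they count bits and require a large saving in memory. They say nothing about small $n$, exact real parameters, or a method that gives up a single entry of its matrix.

We determine how many parameters can be saved by methods that, like the two classical ones, accept any violated constraint and establish infeasibility by shrinking their set. The answer is none. If the ellipsoids satisfy one nontrivial polynomial equation, Telgen's bound $(r_0/\epsilon)^2$ cannot be improved by more than a factor depending on $n$ and on the degree of the equation. This holds however the ellipsoids are computed, and even if their volume is allowed to increase. Among all semialgebraic families of compact convex sets, the least number of parameters that permits a polynomial bound is exactly $n(n+3)/2$.

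Section 2 describes the methods. In Section 3 we show that every restricted class of ellipsoids has large gaps, and in Section 4 we derive the two lower bounds by trapping a method in front of a gap. The systems used there have many constraints. Section 5 gives systems with $2n$ constraints, and for linear restrictions systems with two, that require exponentially many iterations when the semi-axes remain $O(r_0)$. Section 6 discusses what the results leave open.

## 2. Restricted ellipsoidal methods

Consider the system

$$A_i^{\mathrm T}x\le b_i,\qquad i=1,\dots,m, \tag{2.1}$$

with $x\in\mathbb R^n$ and $n\ge2$. Write $|\cdot|$ for the Euclidean norm and $B$ for the closed unit ball. The *violation* of constraint $i$ at $x$ is $(A_i^{\mathrm T}x-b_i)/|A_i|$. Given $r_0>\epsilon>0$ and a class $\mathcal C$ of compact convex sets, a *$\mathcal C$-method* is any procedure of the following form.

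*Initialize:* Choose $C_0\in\mathcal C$ containing $r_0B$ and a point $x^0$. Set $k=0$.

*Step 1:* Stop if (a) every violation at $x^k$ is less than $\epsilon$, or (b) $C_k$ contains no ball of radius greater than $\epsilon$.

*Step 2:* Receive a constraint $A_l^{\mathrm T}x\le b_l$ whose violation at $x^k$ is at least $\epsilon$.

*Step 3:* Choose a point $x^{k+1}$ and a set $C_{k+1}\in\mathcal C$ with

$$C_{k+1}\supseteq C_k\cap\{x\mid A_l^{\mathrm T}x\le b_l\}. \tag{2.2}$$

Increase $k$ by one and return to Step 1.

For classes of ellipsoids $x^k$ is the center of $C_k$, except in Theorem 4.4, where it is always arbitrary. Criterion (b) is generous. It holds as soon as the radius of a hypersphere has dropped to $\epsilon$, or the volume of $C_k$ to that of $\epsilon B$.

With hyperspheres one can achieve $r_{k+1}^2=r_k^2-\epsilon^2$ [16, Lemma 3.3], so $(r_0/\epsilon)^2$ iterations suffice. With all ellipsoids $O(n^2\log(r_0/\epsilon))$ suffice [7]. Neither bound depends on $m$ or on which constraint is received in Step 2.

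The ellipsoid

$$E(c,P)=\{x\mid (x-c)^{\mathrm T}P^{-1}(x-c)\le1\},$$

with $P$ symmetric and positive definite, has

$$N=n(n+3)/2$$

parameters. We call a class of ellipsoids *restricted of degree $d$*, where $d\ge1$, if some nonzero polynomial $p(c,P)$ of degree at most $d$ in these parameters vanishes on all its members. Some examples:

- A prescribed entry of $P$ is zero ($d=1$). This includes hyperspheres and non-tilted ellipsoids, as well as banded and block diagonal matrices. A prescribed zero of $P^{-1}$ gives $d=n-1$.
- Some entry of $P$ is zero, in a position that may vary. Take the product of the entries above the diagonal.
- $P$ is diagonal plus a matrix of rank at most $r$, where $2r+2\le n$. Take a minor of order $r+1$ that avoids the diagonal.
- $P$ or $P^{-1}$ is a multiple of the identity plus a matrix of rank at most $n-2$. Take the discriminant of the characteristic polynomial of $P$.

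## 3. Gaps in a restricted class

We look for coordinates in which a restricted class has no member resembling the unit ball. The idea is to reach a region where one term of a polynomial outweighs all the others.

To keep the numbers small we use a form of the isolating lemma of Mulmuley, Vazirani and Vazirani [13]. Its extension to monomials is due to Klivans and Spielman [8], and a version with a gap to Beier and Vöcking [2]. We prove the form we need.

**Lemma 3.1.** *Let $f$ be a nonzero polynomial in $N$ variables of degree at most $D$, where $D\ge1$. Let $t>1$, and let $I_1,\dots,I_N$ each consist of $4ND$ consecutive integers. There are $w_s\in I_s$ such that, at the point $(t^{-w_1},\dots,t^{-w_N})$, one term of $f$ is in absolute value at least $t$ times every other term.*

**Proof.** A term with exponent vector $\mu$ and coefficient $f_\mu\ne0$ has absolute value $t^{-\varphi_\mu}$, where

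$$\varphi_\mu=\mu^{\mathrm T}w-\log_t|f_\mu|.$$

Choose the $w_s\in I_s$ independently and uniformly. With the other weights fixed, $\min_\mu\varphi_\mu$ is a concave piecewise linear function of the real variable $w_s$. Its slopes lie in $\{0,\dots,D\}$, so it has at most $D$ breakpoints. The probability that $w_s$ is at distance less than 1 from a breakpoint is at most $2D/(4ND)=1/(2N)$. Hence there is a $w$ for which this happens for no $s$.

Let $\mu$ attain the minimum at this $w$. Let $\nu$ be the exponent vector of another term, and take $s$ with $\nu_s\ne\mu_s$. On $[w_s-1,w_s+1]$ the minimum is affine and therefore coincides with $\varphi_\mu$. So $\varphi_\nu-\varphi_\mu$ is nonnegative on this interval. Its slope is a nonzero integer, so its value at the midpoint is at least 1. ∎

**Lemma 3.2.** *Let $\mathcal C$ be restricted of degree $d$, let $\kappa$ be a positive integer, and put*

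$$t=(3n\kappa)^{4d},\qquad \sigma=(3n\kappa)^{-60n^4d^2}. \tag{3.1}$$

*There is an affine map $T(y)=h+Hy$ such that*

(i) *$H$ is lower triangular, and its entries on and below the diagonal have the form $t^{-w}$ with integers $1\le w\le15n^3d$;*

(ii) *$T(\kappa B)\subseteq B$, and all singular values of $H$ are at least $\sigma$;*

(iii) *if an ellipsoid $E\subseteq\kappa B$ contains a ball of radius $1/\kappa$, then $T(E)\notin\mathcal C$.*

**Proof.** Every ellipsoid can be written as $g+GB$, where $G$ is lower triangular with positive diagonal. We regard $g$ as column 0 of $G$, so that the $N$ parameters are $g_{ij}$ with $1\le i\le n$ and $0\le j\le i$.

Let $p$ be the polynomial that vanishes on $\mathcal C$, and put $f(g,G)=p(g,GG^{\mathrm T})$. The degree of $f$ is at most $D=2d$. It is nonzero because the positive definite matrices form an open set of symmetric matrices.

Put $W=4ND$ and apply Lemma 3.1 with

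$$jW<w_{ij}\le(j+1)W.$$

Define $h_{ij}=t^{-w_{ij}}$. Column 0 is the vector $h$, and the other columns form $H$. Since $(n+1)W=4n(n+1)(n+3)d\le15n^3d$, (i) holds.

All entries are at most $1/t$, and $t\ge2n\kappa^2$. Thus $|h|+\kappa\|H\|\le2n\kappa/t\le1$, which gives $T(\kappa B)\subseteq B$. As $\|H\|\le1$, the least singular value of $H$ is at least $\det H\ge t^{-15n^4d}=\sigma$. This proves (ii).

Now let $E=g+GB$ be as in (iii). Then $|g_{ij}|\le\kappa$ for all $i,j$. The diagonal entries of $G$ are its eigenvalues, so they are at least its least singular value, which is at least $1/\kappa$. With $g_{00}=1$, the parameters of $T(E)=h+Hg+HGB$ are

$$v_{ij}=\sum_{k=j}^{i}h_{ik}g_{kj}.$$

For $k>j$ we have $h_{ik}\le h_{ij}/t$. Hence $|v_{ij}/h_{ij}-g_{jj}|\le n\kappa/t\le1/(2\kappa)$, and

$$\frac1{2\kappa}\le\frac{v_{ij}}{h_{ij}}\le2\kappa .$$

In passing from $(h_{ij})$ to $(v_{ij})$, each term of $f$ therefore changes by a factor between $(2\kappa)^{-D}$ and $(2\kappa)^D$. There are at most $(N+1)^D$ terms, and $N+1\le\frac32n^2$, so

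$$(N+1)^D(2\kappa)^{2D}\le(6n^2\kappa^2)^D<t.$$

The dominant term thus still exceeds the sum of the absolute values of the others. Hence $f(v)\ne0$ and $T(E)\notin\mathcal C$. ∎

Note that the bounds do not depend on the coefficients of $p$.

## 4. Lower bounds

In this section the constraints are chosen one at a time in response to the method, as with the resisting oracles of Nemirovsky and Yudin [14]. In the coordinates of Lemma 3.2, any ellipsoid of the class that passes near the origin and has about unit width must be elongated. Cutting it across its long axis hardly reduces its width.

**Lemma 4.1.** *Let $0<\rho\le1$ and $0\le\delta\le\frac12$. Let $E$ be an ellipsoid with center $c$, all semi-axes at least $\rho$, and a semi-axis of length at least 4 along the unit vector $u$. Then every ellipsoid containing $E\cap\{y\mid u^{\mathrm T}(y-c)\ge\delta\}$ has all semi-axes at least $\rho'=\rho\sqrt{1-\delta^2/8}$.*

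**Proof.** Consider the half-ellipsoid

$$F=\{\tau u+v\mid \tau\ge0,\ v\perp u,\ \tau^2/4+|v|^2/\rho'^2\le1\}.$$

Its points satisfy

$$\frac{(\delta+\tau)^2}{16}+\frac{|v|^2}{\rho^2}\le\frac{\delta^2+\tau^2}{8}+\Bigl(1-\frac{\delta^2}8\Bigr)\Bigl(1-\frac{\tau^2}4\Bigr)\le1 .$$

So $c+\delta u+F$ lies in the part of $E$ that is kept. It suffices to show that $F$ has width at least $2\rho'$ in every direction.

Up to sign, a unit vector is $u\sin\phi+v_0\cos\phi$ with $v_0\perp u$, $|v_0|=1$ and $0\le\phi\le\pi/2$. The minimum of the corresponding linear function on $F$ is $-\rho'\cos\phi$. Its maximum is

$$\sqrt{4\sin^2\phi+\rho'^2\cos^2\phi}\ \ge\ \rho'\sqrt{4-3\cos^2\phi}\ \ge\ \rho'(2-\cos\phi),$$

where the last inequality amounts to $\cos\phi\ge\cos^2\phi$. The difference is at least $2\rho'$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $\mathcal C$ be a class of ellipsoids restricted of degree $d$, and put $\gamma=(27n)^{-61n^4d^2}$. Whatever ellipsoids a $\mathcal C$-method chooses, constraints with violation at least $\epsilon$ can be supplied in Step 2 so that $C_k$ contains a ball of radius $\gamma r_0$ for all $k\le(\gamma r_0/\epsilon)^2$.*

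**Proof.** Scaling does not change $d$, so assume $r_0=1$. Apply Lemma 3.2 with $\kappa=9$, and note that $\gamma\le\sigma/3$. We work in the coordinates $y=T^{-1}(x)$ and put $\delta=\epsilon/\sigma$. A constraint with violation $\delta$ in these coordinates has violation at least $\epsilon$ in the original ones.

As long as $5k\delta^2\le1$ we maintain two properties:

$$\text{all semi-axes of }C_k\text{ are at least }\sqrt{1-k\delta^2/8}, \tag{4.1}$$

$$C_k\text{ contains a point }z^k\text{ with }|z^k|^2\le5k\delta^2. \tag{4.2}$$

Since $C_0\supseteq9B$, both hold for $k=0$ with $z^0=0$.

Suppose they hold for $k$ and that $5(k+1)\delta^2\le1$, so $\delta<\frac12$. Let $c$ be the center of $C_k$, and let its longest semi-axis have length $\Lambda$ and unit direction $\pm u$. If $\Lambda<4$, then $C_k\subseteq z^k+8B\subseteq9B$, while $C_k$ contains a ball of radius $\frac19$. This contradicts Lemma 3.2(iii). Hence $\Lambda\ge4$.

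We supply the constraint

$$u^{\mathrm T}(y-c)\ge\delta. \tag{4.3}$$

For either sign of $u$, Lemma 4.1 gives (4.1) for $k+1$. We choose the sign to preserve (4.2). Write $z^k=c+su+v$ with $v\perp u$.

If $|s|\ge\delta$, choose the sign so that $s\ge\delta$, and take $z^{k+1}=z^k$.

If $|s|<\delta$, choose the sign so that $u^{\mathrm T}z^k\le0$, and take

$$z^{k+1}=c+\delta u+\xi v,\qquad \xi=\sqrt{1-\delta^2/\Lambda^2}.$$

Since $u$ is a principal axis, $c+v\in C_k$, and hence $z^{k+1}\in C_k$. This point satisfies (4.3), so it lies in $C_{k+1}$. Furthermore

$$z^{k+1}=z^k+(\delta-s)u-(1-\xi)v .$$

Because $0<\delta-s<2\delta$ and $u^{\mathrm T}z^k\le0$, we have $|z^k+(\delta-s)u|^2\le|z^k|^2+4\delta^2\le1$. Because $|v|\le\Lambda$, we have $(1-\xi)|v|\le\delta^2/\Lambda\le\delta^2/4$. Therefore

$$|z^{k+1}|^2\le|z^k|^2+4\delta^2+\delta^2/2+\delta^4/16\le|z^k|^2+5\delta^2,$$

which completes the induction.

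If $k\le(\gamma/\epsilon)^2$, then $5k\delta^2\le\frac59$. By (4.1), in the original coordinates $C_k$ contains a ball of radius $\sigma/2\ge\gamma$. ∎

**Corollary 4.3.** *Let $\mathcal C$ and $\gamma$ be as above, and let $\epsilon<\gamma r_0$. For every deterministic $\mathcal C$-method that sees the system only through Steps 1 and 2, there are an infeasible system and a selection of constraints on which it makes more than $(\gamma r_0/\epsilon)^2$ iterations. If $\mathcal C$ contains all hyperspheres, the best worst-case bound for such methods is $\Theta((r_0/\epsilon)^2)$, with constants depending only on $n$ and $d$.*

**Proof.** Take the finitely many constraints supplied in Theorem 4.2, and add $x_1\le-\epsilon$ and $-x_1\le-\epsilon$. Criterion (a) never holds for this system, and (b) fails for $k\le(\gamma r_0/\epsilon)^2$. The upper bound is Telgen's. ∎

The proof of Theorem 4.2 also works with $\delta=0$, and then $z^k=0$ throughout. Thus cuts through the center, all valid for one common point, can keep a ball of radius $\gamma r_0$ inside $C_k$ forever.

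Could sets other than ellipsoids do with fewer parameters? Call $\mathcal C$ a *semialgebraic family with $M$ parameters* if its members are among the fibers $\{x\mid(\pi,x)\in Z\}$, $\pi\in\mathbb R^M$, of a set $Z$ defined by a finite Boolean combination of polynomial inequalities. Boxes, simplices, polytopes with a bounded number of facets and intersections of a bounded number of hyperspheres all form such families.

**Theorem 4.4.** *Let $\mathcal C$ be a semialgebraic family of compact convex sets with $M<n(n+3)/2$ parameters. There is an $\omega>0$, depending only on $\mathcal C$, with the following property. Whatever sets $C_k$ and points $x^k$ a $\mathcal C$-method chooses, constraints with violation at least $\epsilon$ can be supplied so that criterion (b) fails for $\Omega((r_0/\epsilon)^\omega)$ iterations as $r_0/\epsilon\to\infty$.*

**Proof.** For a convex body $C$ let $J(C)$ be its inscribed ellipsoid of largest volume. By John's theorem it is unique, it commutes with invertible affine maps, and its dilation by the factor $n$ about its center contains $C$.

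We use three standard facts [5, Sections 2.2 and 2.8]. A set defined by a first-order formula over the reals is semialgebraic. A semialgebraic map does not increase dimension. A semialgebraic subset of $\mathbb R^N$ of dimension less than $N$ lies in the zero set of a nonzero polynomial.

Consider those $\pi$ whose fiber is a convex body $C$. The map from $\pi$ to the parameters of $J(C)$ is given by a first-order formula, so its image has dimension at most $M<N$. The ellipsoids $J(C)$ therefore form a restricted class, of degree $d$ say.

Scale so that $r_0=1$, and put

$$\omega=\frac1{60n^4d^2},\qquad \kappa=\Bigl\lfloor\frac{(3\epsilon)^{-\omega}}{3n}\Bigr\rfloor .$$

For small $\epsilon$ we have $\kappa\ge16n$, and (3.1) gives $\sigma\ge3\epsilon$. Apply Lemma 3.2 to the ellipsoids $J(C)$ and pass to the coordinates $y=T^{-1}(x)$. If $C\in\mathcal C$ contains a ball of radius $\frac12$, then $J(C)$ contains one of radius $1/(2n)\ge1/\kappa$. By (iii), such a $C$ is not contained in $\kappa B$.

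For $k\le\kappa/16$ we maintain a ball

$$z^k+(1-8k/\kappa)B\subseteq C_k,\qquad |z^k|\le4k,$$

starting from $z^0=0$. Its radius is at least $\frac12$, so $C_k$ has a point outside $\kappa B$. Hence $C_k$ contains $z^k+\frac12\kappa u$ for some unit vector $u$. By convexity it contains the balls of radius $1-8(k+1)/\kappa$ around both $z^k$ and $z^k+4u$.

Let $y^k=T^{-1}(x^k)$. If $u^{\mathrm T}(y^k-z^k)\ge2$, supply $u^{\mathrm T}(y-z^k)\le1$, which keeps the first ball. Otherwise supply $u^{\mathrm T}(y-z^k)\ge3$, which keeps the second. The violation is at least 1 in both cases.

In the original coordinates the violations are at least $\sigma>\epsilon$, and $C_k$ contains a ball of radius $\sigma/2>\epsilon$ for all $k\le\kappa/16$. ∎

The ellipsoids themselves form a semialgebraic family with $n(n+3)/2$ parameters. This is therefore exactly the least number of parameters with which a $\mathcal C$-method can guarantee a bound polynomial in $\log(r_0/\epsilon)$ against arbitrary constraints in Step 2.

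## 5. Worst-case behaviour on small systems

We now turn to integer systems that are fixed in advance and may be known to the method. As in [16], with logarithms to base 2, put

$$L=\sum_{i,j}\log(|a_{ij}|+1)+\sum_i\log(|b_i|+1)+\log nm+2,$$

$$r_0=2^{L-1}n^{-1/2},\qquad \epsilon=2\cdot2^{-L}. \tag{5.1}$$

With few constraints we cannot place each cut close to the center, and (2.2) lets the method exploit its full depth. We control this by one further assumption. For $K\ge1$, call a method *$K$-bounded* if all semi-axes of its ellipsoids are at most $Kr_0$.

This assumption alone does not prevent polynomial behaviour, as a damped form of the usual update shows (compare [15]). In coordinates where $C_k=B$ and the part kept lies in $y_1\ge0$, take

$$C_{k+1}=\{y\mid |y|^2+\mu y_1(y_1-1)\le1\},\qquad \mu=\frac1{n\ln(r_0/\epsilon)}\le\frac1n .$$

Its semi-axes are at most $e^{\mu^2/8}$, and one is shorter by the factor $(1+\mu)^{-1/2}\le e^{-3\mu/8}$. The volume is thus multiplied by at most $e^{-\mu/4}$. Criterion (b) holds after $\lceil4/\mu^2\rceil=O(n^2L^2)$ iterations, and until then the longest semi-axis grows by a factor less than 2. So the class of all ellipsoids admits a 2-bounded method that is polynomial under every selection rule.

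Throughout this section $\eta=1/(64K^2)$.

**Lemma 5.1.** *Let $C$ be an ellipsoid with center $c$ and semi-axes at most $Kr_0$. If $C$ contains $z+v$ and $z-v$ with $|v|\ge r_0/4$, then $z+2\eta(C-c)\subseteq C$.*

**Proof.** In the norm with unit ball $C-c$ we have $\|v\|\ge1/(4K)$. The parallelogram law gives $\|z-c\|^2\le1-\|v\|^2\le1-4\eta$, so $\|z-c\|\le1-2\eta$. ∎

**Lemma 5.2.** *Let $S=-S$ be a convex set containing a vector of length $r_0$, and let $|a^{\mathrm T}x|\le\beta$ on $S$, where $\beta\ge1$. Let $C=E(c,P)$ and $C'\supseteq C\cap\{x\mid a^{\mathrm T}x\ge1\}$ be ellipsoids with semi-axes at most $Kr_0$. Suppose that*

$$C\supseteq\rho S,\qquad \tfrac12\le\rho\le1,\qquad \sqrt{a^{\mathrm T}Pa}\ge R\beta,\qquad R\ge6/\eta^2 .$$

*Then $C'\supseteq\bigl(\rho-3/(\eta^2R)\bigr)S$.*

**Proof.** By Lemma 5.1 with $z=0$, there is a $q\in C$ with $a^{\mathrm T}q\ge2\eta R\beta$. Put $\tau=1/(\eta R)\le\eta/6$. The set

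$$S'=\tau q+(1-\tau)\rho S$$

lies in $C$, and on it $a^{\mathrm T}x\ge2\beta-\beta\ge1$. So $C'$ contains $S'$ as well as $q$.

Since $(1-\tau)\rho\ge\frac14$, Lemma 5.1 applies to $C'$ with $z=\tau q$. The vector $\tau q-q$ is a difference of two points of $C'$, so it lies in $2(C'-c')$, where $c'$ is the center of $C'$. Hence $C'$ contains $(\tau-\eta(1-\tau))q$. This coefficient is at most $2\tau-\eta\le-\eta/2$, so by convexity $-\frac12\eta q\in C'$.

Combine $S'$ and $-\frac12\eta q$ with weights $\lambda=\eta/(\eta+2\tau)$ and $1-\lambda$. The multiples of $q$ cancel, and we obtain $\lambda(1-\tau)\rho S\subseteq C'$. Finally $\lambda(1-\tau)\rho\ge\rho-2\tau/\eta-\tau\ge\rho-3\tau/\eta$. ∎

Suppose that $S\subseteq C_0$, and that whenever $C_k\supseteq\frac12S$ the constraint received has the form $a^{\mathrm T}x\ge1$ with $|a^{\mathrm T}x|\le\beta$ on $S$ and $\sqrt{a^{\mathrm T}P_ka}\ge R\beta$. Here $P_k$ is the matrix of $C_k$. For a $K$-bounded method, induction with Lemma 5.2 then gives

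$$C_k\supseteq\tfrac12S\qquad\text{for all }k\le\eta^2R/6. \tag{5.2}$$

(If $R<6/\eta^2$, this concerns only $k=0$.)

For a nonsingular integer $n\times n$ matrix $U$ with rows $U_i^{\mathrm T}$, consider the infeasible system

$$U_i^{\mathrm T}x\le-1,\qquad -U_i^{\mathrm T}x\le-1,\qquad i=1,\dots,n. \tag{5.3}$$

At every point, the more violated constraint of each pair has violation at least $1/|U_i|\ge\epsilon$. In particular criterion (a) never holds. The *widest-pair rule* picks an $i$ maximizing $U_i^{\mathrm T}P_kU_i$ and supplies the more violated constraint of that pair.

**Theorem 5.3.** *Let $\mathcal C$ be restricted of degree $d$ and closed under translations and dilations. For every positive integer $\alpha$ there is a system (5.3) with $L=O(n^6d^2(\alpha+\log n))$ on which every $K$-bounded $\mathcal C$-method, under the widest-pair rule, makes at least*

$$2^{\alpha-16}K^{-4}n^{-1/2}$$

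*iterations.*

**Proof.** Apply Lemma 3.2 with $\kappa=2^\alpha$, and let $U$ be the adjugate of the integer matrix $t^{15n^3d}H$. Its entries are at most $n!\,t^{15n^4d}$ in absolute value, which gives the bound on $L$.

The matrix $U$ is a positive multiple of $H^{-1}$. For every $C\in\mathcal C$, the longest semi-axis of $UC$ is more than $\kappa$ times the shortest. Otherwise a translation and a dilation would place $H^{-1}C$ between $\kappa^{-1}B$ and $B$, contrary to Lemma 3.2(iii) and the closure of $\mathcal C$.

Let $s$ be the least singular value of $U$, and put

$$\beta=sr_0,\qquad S=\{x\mid |Ux|\le\beta\}.$$

Then $S\subseteq r_0B$, it contains a vector of length $r_0$, and $|U_i^{\mathrm T}x|\le\beta$ on $S$.

Let $\Pi=\prod_{i,j}(|u_{ij}|+1)$. Both $\|U\|$ and the absolute values of the cofactors of $U$ are at most $\Pi$, and $|\det U|\ge1$. Hence $s\ge1/(n\Pi)$. By (5.1), $r_0=4^{n+1}n^{3/2}\Pi^2$, so $\beta\ge64\Pi$. It follows that $\frac12S$ contains a ball of radius $32>\epsilon$.

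If $C_k\supseteq\frac12S$, the shortest semi-axis of $UC_k$ is at least $\beta/2$ and the longest at least $\kappa\beta/2$. Therefore

$$\sum_iU_i^{\mathrm T}P_kU_i=\operatorname{tr}(UP_kU^{\mathrm T})\ge\kappa^2\beta^2/4 .$$

So the widest pair satisfies the hypothesis of (5.2) with $R=\kappa/(2\sqrt n)$. Criterion (b) then fails for all $k\le\eta^2\kappa/(12\sqrt n)$, and $\eta^2/12\ge2^{-16}K^{-4}$. ∎

For fixed $n$, $d$ and $K$ this is $2^{\Omega(L)}$ iterations, against $O(L^2)$ for unrestricted ellipsoids under the same rule with $K=2$. If $n$ grows and $d$ and $K$ are polynomial in $n$, the choice $\alpha=n$ still gives $2^{L^{\Omega(1)}}$.

For linear restrictions on $P^{-1}$ the selection rule does not matter.

**Theorem 5.4.** *Let $\mathcal C$ consist of the ellipsoids $E(c,P)$ with $P^{-1}$ in a proper linear subspace $\mathcal V$ of the symmetric matrices, where $\mathcal V$ contains the identity. There is a 0–1 vector $a$ with at most two nonzero entries such that, on the system*

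$$2^\alpha a^{\mathrm T}x\le-1,\qquad -2^\alpha a^{\mathrm T}x\le-1,$$

*every $K$-bounded $\mathcal C$-method makes $\Omega(2^LK^{-4})$ iterations as $\alpha\to\infty$, under every selection rule. The constant depends only on $\mathcal V$.*

**Proof.** The matrices $aa^{\mathrm T}$ for such vectors $a$ span the symmetric matrices, so one of them lies outside $\mathcal V$. For this $a$, no nonzero positive semidefinite $Q\in\mathcal V$ vanishes as a quadratic form on $a^\perp$, since it would be a multiple of $aa^{\mathrm T}$. By compactness there is a $\zeta>0$ with

$$\max\{v^{\mathrm T}Qv\mid v\perp a,\ |v|=1\}\ge\zeta^2\|Q\|$$

for all positive semidefinite $Q\in\mathcal V$.

Take $S=r_0B\cap a^\perp$ and $\beta=1$. If $C_k\supseteq\frac12S$, then $v^{\mathrm T}P_k^{-1}v\le4/r_0^2$ for all unit vectors $v\perp a$. Hence all semi-axes of $C_k$ are at least $R=\zeta r_0/2$, and (5.2) applies whichever constraint is received. For large $\alpha$ we have $R>\epsilon$, so criterion (b) fails for all $k\le\eta^2\zeta r_0/12$. As in (5.3), criterion (a) never holds. ∎

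For Telgen's non-tilted ellipsoids one may take $a=(1,1,0,\dots,0)^{\mathrm T}$. The same system works if only the entry $(1,2)$ of $P^{-1}$ is required to vanish.

## 6. Conclusion

For methods that accept any violated constraint, a fixed algebraic restriction on the ellipsoids brings back the quadratic dependence on $r_0/\epsilon$ of the relaxation method. Replacing ellipsoids by another semialgebraic family of compact convex sets cannot save a parameter either. Saving precision is a different matter. Ellipsoids with rational data satisfy no common polynomial equation, and rounding is compatible with polynomial behaviour [7].

The bounds concern the number of iterations needed to make the enclosing set small, which is how these methods establish infeasibility. They do not prevent a method from meeting a feasible point early, or from detecting infeasibility by a separate computation on stored constraints. The constant $\gamma$ is very small, so they also leave room for large gains at moderate accuracy.

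Apart from Theorem 5.4, our results do not cover methods that choose their own constraints. The recursive method of Blanchard, Zhang and Jaillet [4], which uses little memory and relies on repeated queries receiving the same answer, suggests that this freedom matters. It would be interesting to know the least number of parameters for a polynomial $K$-bounded method with free selection. We also do not know whether $K$-boundedness in Theorem 5.3 can be replaced by the requirement that volumes decrease, or whether the exponent in Theorem 4.4 can be made independent of the family.
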